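# Contract Scheduling with Distributional Advice: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns an algorithm that must know its deadline into a system that can be stopped at any time. Angelopoulos, Bienkowski, Dürr and Simon proved that, for every predicted distribution of the interruption time, one of $n$ fixed 4-robust schedules has consistency at most $4n(2^{1/n}-1)$, and that this bound is tight. Their proof computes the expected profit of each schedule. We show that this computation is unnecessary, because the consistency bound follows from the robustness. At any time $z$, the $n$ profits are distinct powers of $2^{1/n}$ that all exceed $z/4$, and adding them up proves the theorem. We also derive both matching lower bounds from one short lemma. All proofs are self-contained.

## 1 Introduction

A real-time system may be asked for an answer at a moment it does not control. Many algorithms, however, need their time budget in advance, and return nothing useful if they are stopped early. These are known as *contract* algorithms. [Russell and Zilberstein, 1991] made such an algorithm interruptible by running it repeatedly with growing budgets, and answering with the result of the longest finished run.

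The sequence $X=(x_i)$ of budgets is called a *schedule*, and each run is a *contract*. If $\ell(X,z)$ is the length of the longest contract that $X$ has finished at time $z$, then the worst-case loss of $X$ is its *acceleration ratio*
$$\mathrm{acc}(X)=\sup_{z>0}\frac{z}{\ell(X,z)}.$$
The smallest possible ratio is 4, and it is achieved by doubling the budget after every run.

### 1.1 Contract scheduling with predictions

A schedule that is chosen with the help of a prediction is judged by two numbers. Its *consistency* is its loss when the prediction is right, and its *robustness* is its acceleration ratio. When the prediction is a single point in time, [Angelopoulos and Kamali, 2023] showed that the best consistency of a 4-robust schedule is 2.

[Angelopoulos *et al.*, 2024] let the prediction be a probability distribution. Their main theorem (Theorem 3 in that paper) concerns a collection $S_n$ of $n$ evenly shifted doubling schedules. It states that, for every distribution, some member of $S_n$ has consistency at most $4n(2^{1/n}-1)$. They also proved that no collection of $n$ 4-robust schedules has a better guarantee, and that the limit $4\ln 2\approx 2.77$ is optimal among all 4-robust schedules.

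To our knowledge, theirs is the only published proof of this theorem. It partitions time into a doubly indexed family of intervals, and determines by a case distinction which contract each schedule has finished in each interval. This yields a triple sum over schedules and intervals, which is reordered, evaluated through two partial geometric series, and compared with a discretization of the mean.

### 1.2 Contribution

We prove the theorem, for every $n$ and with the same constant, without determining which contract any schedule has finished (Theorem 3). The idea is that the members of $S_n$ cannot all be near their worst case at once. Robustness bounds the shortest of their $n$ answers from below, and since they share no contract length, each further answer is longer by a factor of at least $2^{1/n}$. We keep the final averaging step of the original proof. The partition of time, the case distinction, the triple sum and the discretization all disappear.

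We also shorten the proof of tightness. The original treats a discrete and a continuous distribution by separate calculations. We use the same distributions, but observe that the first is a rounding of the second that changes no profit. One lemma therefore serves for both (Theorems 6 and 7). These lower bounds need the fact that only doubling schedules are 4-robust. The original imports this fact from [Alpern and Gal, 2003], and we prove it directly in a few lines.

The results of [Angelopoulos *et al.*, 2024] on prediction errors and on multiple advice are separate from this theorem, and we do not revisit them.

### 1.3 Other related work

Averaging over shifts of a geometric sequence is a classical technique in linear search [Beck and Newman, 1970; Kao *et al.*, 1996]. For contract scheduling, [Angelopoulos, 2015] showed that a uniformly random shift of the geometric schedule with base $b$ has randomized acceleration ratio $b^2\ln b/(b-1)^2$, and [Zaakour *et al.*, 2026] proved that the best such schedule is optimal. The case $b=2$ gives the limit $4\ln 2$, but a further argument is needed to pass to $n$ schedules.

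Closest in technique is [Krizanc, 2026, Theorem 4.1], on linear search with few random bits. That proof locates the round in which each shifted strategy finds the target, and sums the resulting consecutive powers. A similar sum appears in [Guo *et al.*, 2026, proof of Proposition 6], for one exponential schedule that serves several problems. Like these works, we view interleaved geometric sequences as parts of a single one. Our argument does not need to locate the powers or to show that they are consecutive, since it is enough that they are distinct.

## 2 Preliminaries

We use the model of [Angelopoulos *et al.*, 2024]. A schedule is an increasing sequence $X=(x_i)_{i\in\mathbb Z}$ of positive lengths whose *completion times* $T_i=\sum_{j\le i}x_j$ are finite. Sequences that differ only by a shift of the index are the same schedule. The *profit* of $X$ at a time $z\in[T_i,T_{i+1})$ is $\ell(X,z)=x_i$. The schedule is *$r$-robust* if $\ell(X,z)\ge z/r$ for all $z>0$.

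The advice is a distribution $\mu$ on $(0,\infty)$, and the consistency of $X$ is
$$c(X,\mu)=\frac{\mathbb E_{z\sim\mu}[z]}{\mathbb E_{z\sim\mu}[\ell(X,z)]}.$$
We assume that $\mu$ has a finite mean, as is needed for this ratio to be defined.

The *doubling schedules* are $X(\lambda)=(2^{i-\lambda})_{i\in\mathbb Z}$, for $\lambda\in[0,1)$. In such a schedule, a contract of length $x$ ends at time $x+x/2+x/4+\dots=2x$, and the next one ends at time $4x$. The profit is thus equal to $x$ exactly on $[2x,4x)$, which gives
$$\ell(X(\lambda),z)>z/4\qquad\text{for all } z>0. \tag{1}$$
In particular, doubling schedules are 4-robust. The converse will be used only for the lower bounds.

**Proposition 1** (Appendix). *Every 4-robust schedule is a doubling schedule.*

## 3 Distributional advice

We first recall the collection of [Angelopoulos *et al.*, 2024], and then prove their theorem.

**Definition 2.** For $n\ge1$, the collection $S_n$ consists of the 4-robust schedules $X_j=X(j/n)$, for $j=0,\dots,n-1$.

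**Theorem 3.** *For every $n\ge 1$ and every advice $\mu$, some schedule in $S_n$ has consistency less than $4n(2^{1/n}-1)$.*

*Proof.* Let $q=2^{1/n}$. The lengths in $X_j$ are the powers of $q$ whose exponent is congruent to $-j$ modulo $n$. Hence, at any time $z$, the $n$ profits are distinct integer powers of $q$. List them in increasing order. The first exceeds $z/4$ by (1), and each of the others is at least $q$ times the one before it. Since $q^n=2$,
$$\sum_{j=0}^{n-1}\ell(X_j,z)>\frac z4\left(1+q+\dots+q^{n-1}\right)=\frac{z}{4(q-1)}.$$
Take expectations over $z\sim\mu$. The largest of the $n$ expected profits then exceeds $\mathbb E_{z\sim\mu}[z]/(4n(q-1))$, which is the claim. ∎

The proof depends on the completion times only through (1). It therefore applies word for word in the other standard model, in which the schedules $(2^{i-j/n})_{i\ge0}$ have a first contract and the interruption occurs at a time $z\ge1$. Indeed, dropping the initial contracts only makes the remaining ones end earlier, so (1) still holds for $z\ge 1$.

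Applying $e^x-1\le x+x^2$, valid on $[0,1]$, to $x=(\ln 2)/n$ shows that $4n(2^{1/n}-1)\le 4\ln2+2/n$. This gives the algorithmic form of the theorem.

**Corollary 4.** *For every $\epsilon>0$ and every advice $\mu$, a 4-robust schedule of consistency at most $4\ln2+\epsilon$ can be found by comparing the expected profits of $\lceil 2/\epsilon\rceil$ fixed schedules.*

We turn to tightness. For $D>0$, let $\mu_D$ be the distribution with density $2D/z^2$ on $[D,2D]$, which was introduced in [Angelopoulos *et al.*, 2024]. Its tail is
$$\Pr_{z\sim\mu_D}[z\ge t]=\frac{2D}{t}-1\qquad\text{for } t\in[D,2D]. \tag{2}$$
Both lower bounds rest on their observation that all doubling schedules perform equally well under $\mu_D$.

**Lemma 5.** *Every doubling schedule has expected profit $D/2$ under $\mu_D$.*

*Proof.* The schedule has a completion time $t\in(D,2D]$. Its profit is $t/4$ on $[D,t)$ and $t/2$ on $[t,2D]$. By (2), its expected profit is $\frac t4\,(1+\Pr[z\ge t])=\frac t4\cdot\frac{2D}{t}=\frac D2$. ∎

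Against a finite collection, an adversary can in addition postpone each interruption until just before the next completion time. This raises the mean and leaves every profit as it was.

**Theorem 6.** *For every collection $C$ of $n$ distinct 4-robust schedules and every $\epsilon>0$, there is a distribution $\mu$ on $n$ points such that $c(X,\mu)\ge 4n(2^{1/n}-1)-\epsilon$ for all $X\in C$.*

*Proof.* By Proposition 1, the members of $C$ are doubling schedules. Let $D$ be a completion time of one of them. Each member has exactly one completion time in $(D,2D]$, and is determined by it. Denote these times by $t_1<\dots<t_n=2D$, and let $t_0=D$.

Fix $\theta<1$ large enough that $\theta t_k\ge t_{k-1}$ for all $k$. Obtain $\mu$ from $\mu_D$ by moving the mass of each interval $[t_{k-1},t_k)$ to its point $\theta t_k$. The profit of every $X\in C$ is constant on each of these intervals, so its expectation is still $D/2$, by Lemma 5. Using (2) for the masses, we get
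$$c(X,\mu)=\frac2D\sum_{k=1}^n\theta t_k\left(\frac{2D}{t_{k-1}}-\frac{2D}{t_k}\right)=4\theta\sum_{k=1}^n\left(\frac{t_k}{t_{k-1}}-1\right).$$
The $n$ ratios $t_k/t_{k-1}$ have product 2, so their sum is at least $n2^{1/n}$ by the AM–GM inequality. Thus $c(X,\mu)\ge4\theta n(2^{1/n}-1)$, and it remains to take $\theta$ close to 1. ∎

The corresponding statement in [Angelopoulos *et al.*, 2024, Theorem 5] names the distribution before the collection, and has no $\epsilon$. Its proof, however, builds the distribution from the collection with an arbitrarily small offset, and so establishes the form given above. The literal wording cannot hold, since the inequality in Theorem 3 is strict for every $\mu$.

Without the postponement, the same lemma shows that the constant in Corollary 4 is optimal.

**Theorem 7.** *For every $D>0$, every 4-robust schedule $X$ satisfies $c(X,\mu_D)=4\ln2$.*

*Proof.* The mean of $\mu_D$ is $\int_D^{2D}(2D/z)\,dz=2D\ln2$. The expected profit of $X$ is $D/2$, by Proposition 1 and Lemma 5. ∎

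## 4 Conclusion

We derived the optimal consistency under distributional advice from two properties of the collection $S_n$: each schedule is robust, and different schedules use well-separated lengths. The argument is not specific to doubling. Consider any $n$ schedules that are $r$-robust, and in which two lengths from different schedules always differ by a factor of at least $q>1$. The proof of Theorem 3 shows that, for every advice, one of them has consistency at most $rn(q-1)/(q^n-1)$.

For $r=4$, the collection $S_n$ makes this bound optimal. For $r>4$, robust schedules need not be geometric, and it is natural to ask how close such separated collections come to the best collection of $n$ schedules.

## Appendix

### A Omitted proof

Proposition 1 is known: [Angelopoulos *et al.*, 2024] deduce it from Theorem 9.4 of [Alpern and Gal, 2003]. The proof below reduces the recurrence to a concavity condition. This is a standard device for recurrences of this type, and we do not claim it as new.

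*Proof of Proposition 1.* Let $X$ be 4-robust. Its profit on $[T_i,T_{i+1})$ is $x_i=T_i-T_{i-1}$, so letting $z$ increase to $T_{i+1}$ gives $T_{i+1}\le4(T_i-T_{i-1})$. In terms of $u_i=T_i/2^i$, this reads
$$u_{i+1}-u_i\le u_i-u_{i-1}\qquad\text{for all } i\in\mathbb Z.$$
If one of these differences were negative, then $u_i\to-\infty$ as $i\to+\infty$. If one were positive, then $u_i\to-\infty$ as $i\to-\infty$. Both contradict $u_i>0$. Hence all $u_i$ equal a constant $u>0$, and $x_i=u\,2^{i-1}$. Up to a shift of the index, this is $X(\lambda)$ for some $\lambda\in[0,1)$. ∎
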